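# Extra Columns in Low-Rank Completely Positive Factorization: A Sharp Complexity Threshold under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods that search for a completely positive factorization over the orthogonal group take the number $r$ of columns as an input. We determine when extra columns lower the worst-case cost of the problem. Consider matrices of arbitrary order and large fixed rank $d$ whose cp-rank is at most $C_0d$, for a suitable constant $C_0$, with the tolerance written in binary. Under the randomized Gap Exponential Time Hypothesis, the optimal running time is a polynomial in the input length of degree $\Theta(d^2)$ for every $r$ from $C_0d$ to $d(d+1)/2-2$, and of degree $\Theta(d)$ for every larger $r$. The algorithms are unconditional. Under the same hypothesis, degree $\Omega(d^2)$ is needed even to distinguish cp-rank at most $C_0d$ from the largest possible cp-rank.

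**Keywords** Completely positive factorization · cp-rank · overparameterization · orthogonal group · hardness of approximation.

**Mathematics Subject Classification (2010)** 15A23 · 15B48 · 68Q17 · 90C26.

## 1 Introduction.

This paper concerns the cost of factorizing a completely positive matrix when more columns are allowed than are needed. A matrix $A\in\mathbb R^{n\times n}$ is completely positive if $A=BB^\top$ for some entrywise nonnegative $B$. The least number of columns of such a $B$ is the cp-rank $cp(A)$. Following Groetzner and Dür [12], Behling, Lara and Oviedo [4] fix $r\ge cp(A)$, take any $L\in\mathbb R^{n\times r}$ with $A=LL^\top$, and apply alternating minimization to

$$\min_{X,Y}\ \tfrac12\|LX-Y\|_F^2\quad\text{s.t.}\quad X^\top X=I,\ Y\ge0. \tag{1}$$

They analyze convergence to KKT points and study the influence of $r$ experimentally. The methods in [7,15] also leave $r$ to the user. A larger $r$ gives more solutions, but also a larger search space. We ask how large $r$ must be for the problem itself to become easier.

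For fixed integers $d\le s\le r$, the input will be a rational matrix $A$ of arbitrary order $n$, with rank $d$ and $cp(A)\le s$, together with a rational number $\mathrm{tol}>0$. The task is to

$$\text{find } Y\in\mathbb Q^{n\times r}\quad\text{s.t.}\quad Y\ge0\ \text{ and }\ \|A-YY^\top\|_F\le \mathrm{tol}. \tag{2}$$

Let $\ell$ be the binary length of the input. We write $\omega(d,s,r)$ for the infimum of all $p$ such that a randomized algorithm solves (2) with probability at least $2/3$ in time $O(\ell^p)$. Throughout, $D=d(d+1)/2$.

Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we prove that there is a constant $C_0$ such that, for all large $d$,

$$\omega(d,C_0d,r)=\begin{cases}\Theta(d^2)&\text{if } C_0d\le r\le D-2,\\ \Theta(d)&\text{if } r\ge D-1.\end{cases} \tag{3}$$

Thus nearly $d^2/2$ spare columns leave the order of the exponent unchanged, and one more column lowers it from $d^2$ to $d$. When the cp-rank equals the rank, we obtain the exponent $\Theta(d^2)$ for all $r\le cd^2$, with a constant $c>0$. Some hypothesis is unavoidable, since $\omega$ is bounded if P = NP.

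Deciding complete positivity is NP-hard [9]. Elbassioni and Nguyen [11] gave a polynomial-time algorithm for each fixed number of columns, and Brandts and Křížek [8] gave an explicit one for three columns. For nonsymmetric nonnegative factorization with inner dimension $r$, Moitra [18] obtained the exponent $O(r^2)$, and Arora, Ge, Kannan and Moitra [1] excluded $o(r)$ under the Exponential Time Hypothesis. These results do not compare the costs of short and long factorizations of the same matrix.

The difficulty is that spare columns allow convex combinations. In a reduction where columns encode discrete choices, each spare column can repair one violated equation. We first build systems of equations that remain badly violated by all convex combinations with small support. We then encode such a system in a matrix so that the violations point, with random coefficients, in $D-1$ independent directions.

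Several ingredients come from earlier work. Planar gadgets tied together by one linear equation appear in [1]. Forcing a large cp-rank through the zeros of a copositive form is the method of [6]. Soundness against short lists of assignments is studied in [3,13], and tight exponents for other gap problems under Gap-ETH are obtained in [16]. Lemma 2 is a variant of Thorup's theorem that tabulation hashing gives expanders [23].

Section 2 collects the tools we use, and Section 3 gives the algorithms. Section 4 constructs the systems, and Section 5 turns them into matrices. The lower bounds are proved in Section 6, and Section 7 discusses their scope.

## 2 Remarks on the problem

Let $A$ be rational and positive semidefinite of rank $d$. Taking for $G$ a nonsingular principal submatrix of order $d$, we can compute a rational representation

$$A=VGV^\top,\qquad G\succ0,\qquad \operatorname{rank}V=d,\qquad K:=\{x\in\mathbb R^d:Vx\ge0\}. \tag{4}$$

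The cone $K$ is pointed. The following reformulation is standard; see [5].

**Lemma 1** *Given (4), we have $cp(A)\le r$ if and only if $G=\sum_{i=1}^r x_ix_i^\top$ with all $x_i\in K$.*

*Proof* If $A=BB^\top$, then $B$ and $V$ have the same range, so $B=VX$ and $G=XX^\top$. The condition $B\ge0$ says that the columns of $X$ lie in $K$. The converse is immediate. □

We use two published results.

**(F1)** (Barioli and Berman [2].) The largest cp-rank of a completely positive matrix of rank $d\ge2$ is $D-1$.

**(F2)** (Renegar [20,21].) Consider $p\ge2$ weak inequalities of degree at most two in $v$ variables, with $b$-bit coefficients and all solutions of norm at most $2^b$. In time $p^{O(v)}b^{O(1)}$ one can decide feasibility and, if feasible, approximate a solution within $2^{-b}$. A first-order sentence over the reals with a fixed number of variables and polynomials, of fixed degree, can be decided in time polynomial in $b$.

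Here and below, the degree of a polynomial time bound is absolute unless it is displayed. Constant factors may depend on the fixed parameters, such as $d$ and $r$.

Our hypothesis is due to Dinur [10] and Manurangsi and Raghavendra [17]. The bound on occurrences entails no loss, by the linear-size reduction in [19].

**Gap-ETH.** *There are $\gamma,\delta_0\in(0,1)$ and $\Delta_0\in\mathbb N$ with the following property. Consider 3-CNF formulas with $m$ clauses in which each variable occurs at most $\Delta_0$ times. Call a formula far if every assignment falsifies more than $\delta_0m$ clauses. No randomized algorithm running in time $O(2^{\gamma m})$ distinguishes satisfiable formulas from far ones with probability at least $2/3$.*

We fix $\eta=\delta_0/200$ for the rest of the paper.

## 3 Factorizing with many columns.

With $D-1$ columns available, the search can be made convex. We first cover $K$ by small cones. For each nonzero face $F$ of $K$, choose a rational generator $v(F)$ of one of its extreme rays. Subtracting from $x\in F$ the largest possible multiple of $v(F)$ leaves a point in a facet of $F$. Hence $K$ is covered by the cones generated by $v(F_1),\dots,v(F_p)$, where $F_1\supset\dots\supset F_p$ is a maximal chain of nonzero faces. This family $\mathcal C$ has at most $n^d$ members and is computable in time $\ell^{O(d)}$.

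For $\mathcal S\subseteq\mathcal C$, consider the convex cone generated by the matrices $xx^\top$ with $x\in\bigcup\mathcal S$. It is closed. Let $\operatorname{val}(\mathcal S)$ be its Frobenius distance from $G$.

**Algorithm 1** Factorization with $D-1$ columns.

1. Compute $V$, $G$ and $\mathcal C$.
2. Find $\mathcal S\subseteq\mathcal C$ with $|\mathcal S|\le D$ and $\operatorname{val}(\mathcal S)=\operatorname{val}(\mathcal C)$.
3. If $\operatorname{val}(\mathcal S)>0$, report that $A$ is not completely positive and stop.
4. Let $K'$ be the sum of the cones in $\mathcal S$. Approximate a matrix $X$ with $D-1$ columns in $K'$ and $XX^\top=G$.
5. Return $\max\{0,VX\}$.

**Theorem 1** *There is an absolute constant $C$ such that $\omega(d,s,r)\le Csd$ whenever $2\le d\le s\le r$, and $\omega(d,s,r)\le Cd$ if also $r\ge D-1$. Complete positivity of rational matrices of rank $d$ can be decided in expected time $O(\ell^{Cd})$.*

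*Proof* For the first bound, apply (F2) to the system of Lemma 1 with $s$ columns. It has $sd$ variables and $O(n)$ inequalities. An approximation $X$ with polynomially many correct bits gives a solution $\max\{0,VX\}$ of (2), after appending zero columns.

For the other claims we analyze Algorithm 1. The function $\operatorname{val}$ is nonincreasing. Suppose that $\mathcal S\subseteq\mathcal S'$ have the same value. Their cones then have the same nearest point $Z$ to $G$. Adding a member of $\mathcal C$ to either family lowers its value exactly when that member contains an $x$ with $x^\top(G-Z)x>0$. By Carathéodory's theorem, every family has a subfamily of at most $D$ members with the same value.

These are the axioms of an LP-type problem of combinatorial dimension at most $D$. The algorithm of Sharir and Welzl [22] therefore performs Step 2 with an expected number $O(|\mathcal C|)$ of comparisons between values of families of at most $D+1$ members. Each comparison, and Step 3, takes polynomial time by (F2). Step 3 is correct by Lemma 1.

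If Step 4 is reached, then $K'\subseteq K$ is pointed and has at most $dD$ generators. So $K'=\{x:V'x\ge0\}$, where the number of rows of $V'$ is bounded in terms of $d$. The matrix $V'GV'^\top$ is completely positive of rank $d$. By (F1) and Lemma 1 the required $X$ exists, and (F2) approximates it in polynomial time. □

## 4 Systems without short fractional solutions.

A *system on $k$ players* consists of nonempty alphabets $\Sigma_{jl}=\Sigma_{lj}$ of size at most $N$, and functions

$$\phi_{jl}:\Sigma_{jl}\to\mathbb Z\cap[-\Gamma,\Gamma],\qquad j\ne l\in\{1,\dots,k\}.$$

Here $N,\Gamma\ge2$ are integers. A *view* of player $j$ is a tuple $z=(z_l)_{l\ne j}$ with $z_l\in\Sigma_{jl}$. It is *admissible* if $\sum_l\phi_{jl}(z_l)=0$. A *solution* assigns one symbol to each unordered pair so that all $k$ resulting views are admissible. A player may impose several integer equations of this form, since they can be merged as the digits of one equation in a large base.

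We call a system *$r$-inconsistent* if the following holds. Give each player $j$ any probability distribution $P_j$ on at most $r$ views, with mass at most $\eta$ on inadmissible ones. Let $t_{jl}$ be the total variation distance between the laws of the symbol in $\Sigma_{jl}$ under $P_j$ and under $P_l$. Then $t_{jl}>\eta$ for at least $\eta\binom k2$ pairs.

Fix $k\ge1/\eta$ and $r$. Given a formula as in Gap-ETH, we construct a system as follows. All limits refer to $m\to\infty$.

Give each clause a random owner among the first $\lfloor k/2\rfloor$ players, and each variable a random owner among the others, uniformly and independently. Place each occurrence of a variable in a clause on the pair formed by their owners. The number of occurrences on a pair has mean at most $13m/k^2$ and variance $O(m)$. With probability $1-o(1)$, every pair therefore carries at most $14m/k^2$ occurrences. We abort otherwise.

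A *label* of an occurrence is one of the at most seven satisfying assignments of its clause. Divide the occurrences on each pair into $b=\lceil\eta k\rceil$ blocks, possibly empty, of at most $\lambda=\lceil14m/(bk^2)\rceil$ occurrences each. Put $M=7^\lambda$. A *character* is a block together with labels for its occurrences, so there are $O(M)$ characters.

For every triple $\tau$ of players and every character $\alpha$, draw $T_\tau(\alpha)$ independently and uniformly from $\{1,\dots,M\}$. For a set $\chi$ of characters put

$$H_\tau(\chi)=\sum_{\alpha\in\chi}T_\tau(\alpha).$$

The next lemma says that most of these short sums identify most members of any short list.

**Lemma 2** *With probability $1-o(1)$ the following holds. For every distribution $P$ on at most $r$ sets of at most $kb$ characters each, there are sets $\mathcal B_\tau$ of characters such that $H_\tau$ is injective on the members of the support that avoid $\mathcal B_\tau$, and*

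$$\sum_\tau P(\chi\cap\mathcal B_\tau\ne\emptyset)\le kb.$$

*Proof* In dimension at most $rkb$, only finitely many subspaces arise by intersecting a coordinate subspace with a span of $\{0,\pm1\}$-vectors. All of them have integer bases with entries bounded by some constant $B$.

Consider a set $U$ of $u\le rkb$ characters and $u+1$ equations

$$\sum_{\alpha\in U}v_\alpha T_\tau(\alpha)=0,\qquad v\in\{-B,\dots,B\}^U,$$

in which the vectors $v$ used with the same $\tau$ are linearly independent. These equations all hold with probability at most $M^{-u-1}$. There are $O(M^u)$ choices of $U$ and the equations. With probability $1-O(1/M)$, no such family of equations holds, and we assume this.

List the characters occurring in the support of $P$ as $\alpha_1,\alpha_2,\dots$, so that $p_u=P(\alpha_u\in\chi)$ is nonincreasing. Let $W_\tau$ be spanned by the differences $\mathbf 1_\chi-\mathbf 1_{\chi'}$ over members of the support with $H_\tau(\chi)=H_\tau(\chi')$. Put $\alpha_u$ in $\mathcal B_\tau$ if some vector of $W_\tau$ has its last nonzero entry in position $u$. If two distinct members have the same value of $H_\tau$, the last character in which they differ lies in $\mathcal B_\tau$. This proves injectivity.

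The number $|\mathcal B_\tau\cap\{\alpha_1,\dots,\alpha_u\}|$ is the dimension of the subspace of $W_\tau$ supported on the first $u$ positions. Since $T_\tau$ annihilates $W_\tau$, these numbers sum over $\tau$ to at most $u$. Summation by parts gives

$$\sum_\tau\sum_{\alpha_u\in\mathcal B_\tau}p_u\le\sum_u u(p_u-p_{u+1})=\sum_up_u\le kb.\qquad\square$$

We can now define the system. A symbol in $\Sigma_{jl}$ consists of labels for the occurrences on $\{j,l\}$, and of integers $h_{\tau,i}\in\{1,\dots,kbM\}$ for all triples $\tau\supset\{j,l\}$ and all $i\in\tau$. A view $z$ of player $l$ determines a set $\chi(z)$ of $(k-1)b$ characters. It is admissible when the following conditions hold.

- **(A1)** All occurrences in a clause owned by $l$ have the same label. The labels of all occurrences of a variable owned by $l$ give that variable the same value.
- **(A2)** For each $\tau=\{i,j,l\}$, the symbols $z_i$ and $z_j$ contain the same three numbers $h_{\tau,i},h_{\tau,j},h_{\tau,l}$.
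- **(A3)** For each $\tau\ni l$, we have $h_{\tau,l}=H_\tau(\chi(z))$.

These are $O(m)$ integer equations whose terms have size $O(M)$ and depend on one symbol each. An alphabet has at most $M^b(kbM)^{3k}=O(M^{4k})$ symbols. We thus obtain, in time polynomial in $N$ and $m$, a system with

$$N=O\big(7^{56m/(\eta k^2)}\big),\qquad\log\Gamma=O(m^2). \tag{5}$$

The exponent in (5) does not depend on $r$.

**Proposition 1** *If the formula is satisfiable, the system has a solution. If the formula is far and the conclusion of Lemma 2 holds, the system is $r$-inconsistent.*

*Proof* A satisfying assignment supplies all labels, and (A3) then supplies the numbers $h_{\tau,i}$. This gives a solution.

Suppose that $P_1,\dots,P_k$ violate $r$-inconsistency. Then the average of the $t_{jl}$ is at most $2\eta$. Apply Lemma 2 to the law of $\chi(z)$ under $P_l$, obtaining sets $\mathcal B_{l,\tau}$. Let $\beta_{l,\tau}$ be the probability that $\chi(z)$ meets $\mathcal B_{l,\tau}$.

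Fix a player $i$ and draw $z^i\sim P_i$. For each $j\ne i$ draw $z^j\sim P_j$, coupled so that it agrees with $z^i$ on $\{i,j\}$ with probability $1-t_{ij}$. Call a pair $\{j,l\}$ *good* if $z^j$ and $z^l$ are admissible and give the same labels to the occurrences on that pair.

For $\tau=\{i,j,l\}$, draw also $\tilde z^l\sim P_l$, agreeing with $z^j$ on $\{j,l\}$ with probability $1-t_{jl}$. Except with probability

$$t_{ij}+t_{il}+t_{jl}+4\eta+2\beta_{l,\tau}, \tag{6}$$

all three agreements hold, the four views $z^i,z^j,z^l,\tilde z^l$ are admissible, and $\chi(z^l)$ and $\chi(\tilde z^l)$ avoid $\mathcal B_{l,\tau}$. In that event, (A2) carries the number $h_{\tau,l}$ unchanged along $z^l,z^i,z^j,\tilde z^l$. By (A3) and injectivity, $\chi(z^l)=\chi(\tilde z^l)$. So $\{j,l\}$ is good.

Since $b\le2\eta k$ and $k\ge200$, the average of (6) over ordered triples is at most $10\eta+2kb/\binom{k-1}2\le19\eta$. For some $i$ and some outcome, at most $19\eta k^2/2+k\le11\eta k^2$ pairs are therefore not good. They carry at most $154\eta m<\delta_0m$ occurrences.

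Give each variable the value in its owner's view if that view is admissible, and any value otherwise. By (A1), every clause whose occurrences all lie on good pairs is satisfied. Hence the formula is not far. □

## 5 From systems to matrices.

Index the coordinates of $\mathbb R^d$ by $0,\dots,d-1$. Put

$$Q=\operatorname{diag}(1,-1,\dots,-1),\qquad[x,y]=x^\top Qy,\qquad x\odot y=xy^\top+yx^\top.$$

A *configuration with $R$ copies* consists of rational vectors $o^\rho_{ja},f^\rho_{ja}\in\mathbb R^d$, for $\rho\le R$, $j\le k$ and $a\le4$. Within each copy $\rho$ we require

$$[o_{ja},o_{ja}]=1,\qquad(o_{ja})_0>0,\qquad[o_{ja},f_{lb}]=0,\qquad[f_{ja},f_{lb}]=-\delta_{jl}\delta_{ab}.$$

A *site* is a tuple $\nu=(\rho,j,a,\pm)$, and its vector is $\xi_\nu=o^\rho_{ja}\pm f^\rho_{ja}$. There are $s_0=8kR$ sites. We also require that the $\xi_\nu$ span $\mathbb R^d$ and that the matrices $\xi_\nu\xi_\nu^\top$ be linearly independent. The $\xi_\nu$ then generate distinct boundary rays of the second-order cone, so

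$$[\xi_\nu,\xi_\nu]=0,\qquad(\xi_\nu)_0>0,\qquad[\xi_\nu,\xi_{\nu'}]>0\quad(\nu\ne\nu'). \tag{7}$$

Let $\mathcal U$ be the span of all $\xi_\nu\xi_\nu^\top$ and all $o^\rho_{ja}\odot f^\rho_{lb}$. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\mathcal U^\perp$. The *strength* of the configuration is

$$q=\min_{E_1,\dots,E_R}\ \dim\operatorname{span}\{\Pi(f^\rho_{j1}\odot f^\rho_{l1}):\rho\le R,\ \{j,l\}\in E_\rho\},$$

where each $E_\rho$ ranges over the sets of at least $\eta\binom k2$ pairs.

Fix a configuration and an integer $r$. Given a system, we shall construct a matrix that has a factorization with $s_0$ columns if the system has a solution. If the system is $r$-inconsistent and $r<s_0+q$, it will most likely have none with $r$ columns.

### 5.1 The construction.

We use three large integer constants $\Lambda,\Lambda_1,\Lambda_0$, chosen in this order. The constants in our estimates do not depend on the system, on the random choices, or on $\Lambda_0$. Put

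$$\kappa=\big(\Lambda_0\Gamma N^{kr+2}\big)^{-1},\qquad\varepsilon=\kappa^2,\qquad\mathrm{tol}=\varepsilon^9. \tag{8}$$

Identify each alphabet with a subset of $\{1,\dots,N\}$. Let $\operatorname{Rot}(\sigma)$ be the rational plane rotation through the angle $2\arctan(\sigma/N)$. For every $\rho$, $j<l$ and $\sigma\in\Sigma_{jl}$, draw $\theta^\rho_{jl}(\sigma)$ independently and uniformly from $\{\kappa,2\kappa,\dots,1\}$. Define $4\times4$ matrices

$$S^\rho_{jl}(\sigma)=\begin{pmatrix}\kappa\Theta&\operatorname{Rot}(\sigma)\\ \operatorname{Rot}(\sigma)&0\end{pmatrix},\qquad\Theta=\begin{pmatrix}\theta^\rho_{jl}(\sigma)&\phi_{jl}(\sigma)/\Gamma\\-\phi_{lj}(\sigma)/\Gamma&0\end{pmatrix},$$

and $S^\rho_{lj}(\sigma)=-S^\rho_{jl}(\sigma)^\top$. For all $j\ne l$, the $(1,2)$ entry of $S^\rho_{jl}(\sigma)$ is $\kappa\phi_{jl}(\sigma)/\Gamma$. Each row has squared norm in $[1,1+2\varepsilon]$. Corresponding rows for different symbols are at distance at least $1/(2N)$.

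Fix a site $\nu=(\rho,j,a,\pm)$ and omit $\rho$. Put $\bar\xi_\nu=(o_{ja}\mp f_{ja})/2$ and

$$\mathcal T_\nu=\{w:[w,o_{ja}]=[w,f_{ja}]=0\}.$$

On $\mathcal T_\nu$, the formula $|w|^2=-[w,w]$ defines a Euclidean norm. Every $x\in\mathbb R^d$ decomposes as

$$x=\alpha_\nu(x)\xi_\nu+\beta_\nu(x)\bar\xi_\nu+\pi_\nu(x),\qquad[x,x]=2\alpha_\nu(x)\beta_\nu(x)-|\pi_\nu(x)|^2, \tag{9}$$

where $\alpha_\nu(x)=[x,\bar\xi_\nu]$, $\beta_\nu(x)=[x,\xi_\nu]$ and $\pi_\nu(x)\in\mathcal T_\nu$. A view $z$ of player $j$ is represented by

$$w_\nu(z)=\pm\sum_{l\ne j}\sum_{b=1}^4S_{jl}(z_l)_{ab}\,f_{lb}\in\mathcal T_\nu.$$

Extend the vectors $\pm f_{lb}$, $l\ne j$, taken with the sign of $\nu$, to a fixed rational basis of $\mathcal T_\nu$. Write $w^l\in\mathbb R^4$ for the coordinates of $w$ belonging to $l$, and $w^*$ for the remaining coordinates. Let $\Delta_l\subset\mathbb R^4$ be the convex hull of the $a$-th rows of the matrices $S_{jl}(\sigma)$. Define

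$$g_\nu(w)=\max\Big\{\|w^*\|_\infty,\ \max_{l\ne j}\operatorname{dist}_\infty(w^l,\Delta_l),\ \Big|\sum_{l\ne j}w^l_2\Big|\Big\},$$

where the last term is included only when $a=1$. Then $g_\nu(w_\nu(z))=0$ for admissible $z$.

The epigraph of $\operatorname{dist}_\infty(\cdot,\Delta_l)$ is a polyhedron in $\mathbb R^5$ generated by at most $N$ points and 16 rays. Its $O(N^5)$ facets can be listed in polynomial time. They are graphs of functions $y^\top w^l-\max_{p\in\Delta_l}y^\top p$ with $\|y\|_1\le1$. Thus $g_\nu$ is the maximum of $O(N^5)$ affine functions $y(w)+y_0$, with $y$ linear and all coefficients $O(1)$.

Fix a finite set $\mathcal F$ of rational linear forms such that the cone generated by the $\xi_\nu$ is $\{x:\psi(x)\ge0\text{ for all }\psi\in\mathcal F\}$. Let $K=\{x:Vx\ge0\}$ be given by

$$x_0\ge0,\qquad\psi(x)+\Lambda\varepsilon x_0\ge0, \tag{10a}$$
$$2\beta_\nu(x)-\varepsilon^2(k-1-\varepsilon)\alpha_\nu(x)\ge0, \tag{10b}$$
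$$\Lambda\beta_\nu(x)-y(\pi_\nu(x))-\varepsilon y_0\alpha_\nu(x)\ge0, \tag{10c}$$

for all $\psi\in\mathcal F$, all sites $\nu$ and all affine pieces of $g_\nu$. Finally, set

$$G=\sum_\nu\xi_\nu\xi_\nu^\top,\qquad A=VGV^\top. \tag{11}$$

The forms in $\mathcal F$ span the dual space. So the rows (10a) show that $V$ has rank $d$ and that its pseudoinverse satisfies $\|V^+\|=O(1)$. Hence $A$ has rank $d$. The pair $(A,\mathrm{tol})$ is computed in time polynomial in $N$ and $\log\Gamma$.

By (7), we have $\operatorname{tr}(QG)=0$. Also by (7), the vector $x^\circ=\sum_\nu\xi_\nu$ satisfies $Vx^\circ\ge\varepsilon$ entrywise when $\Lambda$ and $\Lambda_0$ are large.

### 5.2 Analysis of the construction.

**Lemma 3** *If the system has a solution, then $cp(A)\le s_0$.*

*Proof* In each copy, let $S$ be the skew-symmetric $4k\times4k$ matrix with zero diagonal blocks and off-diagonal blocks $S_{jl}(\sigma_{jl})$, where $(\sigma_{jl})$ is the solution. The matrix $U=\exp(\varepsilon S)$ is orthogonal. For each site put

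$$x_\nu=o_{ja}\pm\sum_{l,b}U_{ja,lb}f_{lb}.$$

The mixed terms cancel between the two signs, so orthogonality gives $\sum_\nu x_\nu x_\nu^\top=G$.

It remains to check that $x_\nu\in K$. Let $w=w_\nu(z)$, where $z$ is the view of $j$ in the solution. Then $x_\nu=\xi_\nu+\varepsilon w+O(\varepsilon^2)$, which gives (10a) for large $\Lambda$. For $\nu'\ne\nu$, the number $\beta_{\nu'}(x_\nu)$ is bounded below by a positive constant. This gives (10b) and (10c) at $\nu'$.

Odd powers of $S$ have zero diagonal, and $|w|^2\ge k-1$. Therefore

$$2\beta_\nu(x_\nu)=2-2U_{ja,ja}=\varepsilon^2|w|^2+O(\varepsilon^4)\ge\varepsilon^2(k-1-\varepsilon).$$

As $\alpha_\nu(x_\nu)=(1+U_{ja,ja})/2\le1$, this proves (10b) at $\nu$. The total subtracted in (10c) is at most $\varepsilon g_\nu(w)+O(\varepsilon^2)=O(\varepsilon^2)$. So (10c) holds for large $\Lambda$, and Lemma 1 applies. □

Conversely, a point of $K$ on which $[x,x]$ is small must lie close to the representative of a view.

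**Lemma 4** *Every nonzero vector in $K$ has a positive multiple $x$ with the following properties. We have $\|x\|=O(1)$ and $1/x_0=O(1)$, and the number*

$$e=[x,x]/\varepsilon^2+\Lambda_1\varepsilon$$

*is positive. There are a site $\nu=(\rho,j,a,\pm)$ and a view $z$ of $j$ such that*

$$\|x-\xi_\nu-\varepsilon w_\nu(z)\|=O(N^2\varepsilon e).$$

*If $a=1$ and $z$ is inadmissible, then $\kappa/\Gamma=O(N^2e)$.*

*Proof* By (10a), a nonzero vector in $K$ has $x_0>0$, so we first scale to $x_0=1$. Hoffman's bound [14] says that the distance to a fixed polyhedron is at most a constant times the largest violation of its inequalities. Hence $x$ is within $O(\varepsilon)$ of a convex combination $\bar x=\sum_\nu\lambda_\nu\xi_\nu/(\xi_\nu)_0$. By (7),

$$1-\max_\nu\lambda_\nu\le\sum_{\nu\ne\nu'}\lambda_\nu\lambda_{\nu'}=O([\bar x,\bar x]).$$

So some site $\nu$ satisfies $\|x-\xi_\nu/(\xi_\nu)_0\|=O(\varepsilon+\max\{0,[x,x]\})$.

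If $[x,x]\ge\varepsilon$, multiply $x$ by $(\xi_\nu)_0$. Then $1=O(\varepsilon e)$, and $\|x-\xi_\nu-\varepsilon w_\nu(z)\|=O(\varepsilon^2e)$ for any view $z$. All claims follow in this case.

Otherwise rescale so that $\alpha_\nu(x)=1$. Then $x=\xi_\nu+\beta\bar\xi_\nu+\varepsilon w$ with $w\in\mathcal T_\nu$ and $|w|=O(1)$. By (10b) and (10c), there is $t\ge0$ with

$$2\beta=\varepsilon^2(k-1-\varepsilon+t),\qquad g_\nu(w)=O(\varepsilon(1+t)). \tag{12}$$

Thus $w$ is within $O(\varepsilon(1+t))$ of a vector $\bar w$ with $\bar w^*=0$ and $\bar w^l\in\Delta_l$ for all $l$. Write $\bar w^l=\sum_\sigma\lambda^l_\sigma p_\sigma$ as a convex combination of the rows defining $\Delta_l$, and let $z_l$ be a symbol of largest weight. Then

$$\|\bar w^l\|^2=\sum_\sigma\lambda^l_\sigma\|p_\sigma\|^2-\frac12\sum_{\sigma,\sigma'}\lambda^l_\sigma\lambda^l_{\sigma'}\|p_\sigma-p_{\sigma'}\|^2\le1+2\varepsilon-\frac{1-\lambda^l_{z_l}}{8N^2}.$$

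Put $\zeta=\sum_l(1-\lambda^l_{z_l})$. From (9) and (12),

$$[x,x]/\varepsilon^2=k-1-\varepsilon+t-|w|^2\ge t+\frac{\zeta}{8N^2}-O(\varepsilon(1+t)).$$

For large $\Lambda_1$ and small $\varepsilon$, this gives $e\ge\varepsilon+t/2+\zeta/(8N^2)$. Consequently

$$g_\nu(w)=O(e),\qquad\beta=O(\varepsilon e),\qquad|w-w_\nu(z)|=O(N^2e),$$

which proves the distance bound. When $a=1$, the last term in $g_\nu$ yields $\kappa|\sum_l\phi_{jl}(z_l)|/\Gamma=O(N^2e)$. For an inadmissible view the sum is a nonzero integer. □

We now compare the free weights in a factorization with the random equations they must satisfy.

**Proposition 2** *Let $A$ and $\mathrm{tol}$ be given by (11) and (8). Call $Y\in\mathbb R^{n\times r}$ acceptable if $Y\ge0$ and $\|A-YY^\top\|_F\le\mathrm{tol}$.*

*(i) If some player has no admissible view, no acceptable $Y$ exists.*

*(ii) If the system is $r$-inconsistent and $r<s_0+q$, then with probability at least $9/10$ no acceptable $Y$ exists.*

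*Proof* Suppose that $Y$ is acceptable and put $X=V^+Y$. Then $XX^\top=G+O(\mathrm{tol})$. Since $I-VV^+$ annihilates $A$, we also have $\|Y-VX\|_2\le\sqrt{\mathrm{tol}}$. Adding $\varepsilon^{7/2}x^\circ$ to each column of $X$ therefore moves it into $K$. After scaling as in Lemma 4, we get

$$\sum_{i=1}^r\mu_ix_ix_i^\top=G+O(\varepsilon^3),\qquad\mu_i\ge0, \tag{13}$$

with associated sites $\nu_i$, views $z^i$ and numbers $e_i>0$. A zero column is given weight zero and any direction in $K$.

The $(0,0)$ entry of (13) gives $\sum_i\mu_i=O(1)$. Taking the inner product with $Q$ gives $\sum_i\mu_ie_i=O(\varepsilon)$. By Lemma 4,

$$\sum_i\mu_i\xi_{\nu_i}\xi_{\nu_i}^\top+\varepsilon\sum_i\mu_i\,\xi_{\nu_i}\odot w_{\nu_i}(z^i)=G+O(N^2\varepsilon^2). \tag{14}$$

The matrices $\xi_\nu\xi_\nu^\top$ are independent and $N^2\varepsilon\le1$. So the total weight at each site is $1+O(\varepsilon)$. Normalize these totals to one, which changes $\mu$ by $O(\varepsilon)$. Applying $\Pi$ to (14) gives, also for the normalized weights,

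$$\sum_i\mu_i\,\Pi\big(\xi_{\nu_i}\odot w_{\nu_i}(z^i)\big)=O(N^2\varepsilon). \tag{15}$$

Let $P^\rho_j$ put mass $\mu_i/2$ on $z^i$ for each $i$ with $\nu_i=(\rho,j,1,\pm)$. This is a probability distribution on at most $r$ views. By Lemma 4, its inadmissible mass is $O(N^2\Gamma\varepsilon/\kappa)=O(1/\Lambda_0)$, which is at most $\eta$. This proves (i).

For (ii), fix the list of sites and views $(\nu_i,z^i)_{i\le r}$. There are $O(N^{kr})$ such lists, and we need only consider those that contain every site. Put $\delta=N^2\kappa$. Dividing (15) by $\kappa$ and separating the terms that contain $\theta$, we obtain

$$\Phi(\mu)+\Psi(\mu,\theta)=O(\delta). \tag{16}$$

Here $\Phi$ is linear and independent of $\theta$. Since $\Pi$ annihilates $o^\rho_{j1}\odot f^\rho_{l1}$,

$$\Psi(\mu,\theta)=2\sum_\rho\sum_{j<l}\sum_\sigma\big(p^\rho_{jl}(\sigma)-p^\rho_{lj}(\sigma)\big)\,\theta^\rho_{jl}(\sigma)\,\Pi(f^\rho_{j1}\odot f^\rho_{l1}),$$

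where $p^\rho_{jl}$ is the law of the symbol in $\Sigma_{jl}$ under $P^\rho_j$. The map $\Psi$ is linear in $\mu$ with norm $O(1)$. Hence (16) implies $\|\Phi(\mu)\|\le C'$ for a constant $C'$.

Let $\Omega$ be the set of weights $\mu\ge0$ that have total one at each site, give inadmissible mass at most $\eta$ to each $P^\rho_j$, and satisfy $\|\Phi(\mu)\|\le C'$. This set does not depend on $\theta$. Although $\Phi$ may have large norm, the graph $\{(\mu,\Phi(\mu)):\mu\in\Omega\}$ has diameter $O(1)$ and lies in an affine space of dimension $r-s_0\le q-1$. It therefore contains a $\delta$-net with $O(\delta^{1-q})$ points. If (16) holds somewhere in $\Omega$, it holds with a larger constant at a net point.

Fix a net point. By $r$-inconsistency, each copy has at least $\eta\binom k2$ pairs for which $p^\rho_{jl}$ and $p^\rho_{lj}$ are at total variation distance greater than $\eta$. Among these we can select $q$ triples $(\rho,j,l)$ with independent matrices $\Pi(f^\rho_{j1}\odot f^\rho_{l1})$. For each of them choose $\sigma$ with

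$$|p^\rho_{jl}(\sigma)-p^\rho_{lj}(\sigma)|\ge\eta/r.$$

Condition on all entries of $\theta$ except these $q$. Equation (16) confines the selected entries to a set of diameter $O(\delta)$. The constant is uniform, because the selected matrices come from a fixed finite family. As $\kappa\le\delta$, this event has probability $O(\delta^q)$.

Summing over net points and lists, an acceptable $Y$ exists with probability

$$O\big(N^{kr}\delta^{1-q}\delta^q\big)=O\big(N^{kr+2}\kappa\big)=O(1/\Lambda_0).$$

A large $\Lambda_0$ completes the proof. □

### 5.3 Two configurations.

**Lemma 5** *For $d=8k$ there is a configuration with $s_0=d$ and $q\ge\eta\binom k2$.*

*Proof* Take one copy. Let the $f_{ja}$ be the last $4k$ unit vectors. Let the $o_{ja}$ be $e_0$ and the vectors $(5e_0+4e_i)/3$ for $1\le i<4k$. The $\xi_\nu$ form a basis of $\mathbb R^d$. The last $4k\times4k$ principal block of every matrix in $\mathcal U$ is diagonal. So the matrices $f_{j1}\odot f_{l1}$, $j<l$, are independent modulo $\mathcal U$. □

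A bounded number of copies is enough to reach the bound in (F1).

**Lemma 6** *Let $R=27\lceil200/\eta\rceil^2$ and $k=\lfloor d/16\rfloor$. For all large $d$ there is a configuration with $R$ copies and $s_0+q=D-1$.*

*Proof* Let $\mathcal G$ be the group of complex matrices of determinant one that preserve the bilinear form $[\cdot,\cdot]$. It is an irreducible variety. For $(g_1,\dots,g_R)\in\mathcal G^R$, set

$$o^\rho_{ja}=g_\rho e_0,\qquad f^\rho_{ja}=g_\rho e_{4(j-1)+a}.$$

Consider the following conditions.

- **(C1)** The matrices $\xi_\nu\xi_\nu^\top$ are independent.
- **(C2)** For a given choice of sets $E_1,\dots,E_R$ of at least $\eta\binom k2$ pairs, the matrices $f^\rho_{j1}\odot f^\rho_{l1}$ with $\{j,l\}\in E_\rho$ span a space of dimension at least $D-1$.

These are finitely many Zariski-open conditions. Suppose that each can be satisfied separately. By irreducibility they then hold together on a nonempty open set. The Cayley map $W\mapsto(I+W)(I-W)^{-1}$ on $\{W:W^\top Q+QW=0\}$ has dense image in $\mathcal G$. So they hold for some rational $g_1,\dots,g_R$ close to the identity.

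These matrices give a configuration. Indeed, if the $\xi_\nu$ did not span $\mathbb R^d$, the dimension in (C2) would be at most $D-d$. Since $o^\rho_{ja}$ depends only on $\rho$, the space $\mathcal U$ is spanned by the $\xi_\nu\xi_\nu^\top$ and has dimension $s_0$. Both $\mathcal U$ and the matrices in (C2) lie in the hyperplane $\operatorname{tr}(QZ)=0$. Hence $q=D-1-s_0$.

To satisfy the conditions separately, we use a degeneration. Call a complex subspace *isotropic* if the form vanishes identically on it. Let $\mathcal I$ be isotropic with

$$2\dim\mathcal I+4k+1<d, \tag{17}$$

and take any $x_0,\dots,x_{4k}\in\mathcal I$. The form on $\mathcal I^\perp/\mathcal I$ is nondegenerate, so there are $v_0,\dots,v_{4k}\in\mathcal I^\perp$ with the same Gram matrix as $e_0,\dots,e_{4k}$. For every $\lambda$, the vectors $v_i+\lambda x_i$ have this Gram matrix too. By Witt's extension theorem they equal $ge_i$ for an isometry $g$, whose determinant can be made one because $4k+1<d$. Divide by $\lambda$ and let $\lambda\to\infty$. Since rank is lower semicontinuous, it suffices to verify (C1) or (C2) with the vectors $g_\rho e_i$ replaced by arbitrary vectors $x^\rho_i$ in such a subspace. The subspace may depend on $\rho$.

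For (C1), take an isotropic space $\operatorname{span}(y_1,\dots,y_R)\oplus\mathcal I'$ of dimension $R+4k$, with $\dim\mathcal I'=4k$. It satisfies (17) for large $d$. Put $x^\rho_0=y_\rho$ and choose the other $x^\rho_i$ generically in $\mathcal I'$. They form a basis of $\mathcal I'$ for each $\rho$, and their $4kR\le\binom{4k+1}2$ squares are independent. So the matrices $y_\rho\odot x^\rho_i$ and $y_\rho y_\rho^\top+x^\rho_ix_i^{\rho\top}$ are independent, which is (C1).

For (C2), change complex coordinates so that the form is $x^\top y$. Let $F_1$ and $F_2$ be the fixed spaces of the coordinate permutations $i\mapsto-i$ and $i\mapsto1-i$ modulo $d$. Let $F_3=\operatorname{span}(e_0,e_1)$. We claim that

$$\dim\sum_{p=1}^3F_p\odot F_p^\perp\ge D-1, \tag{18}$$

where the product of two spaces means the span of the products of their vectors. A symmetric matrix $Z$ that annihilates this sum under the trace pairing preserves each $F_p$ and $F_p^\perp$. It commutes with both permutations, hence with the cyclic shift, and so it is circulant. A circulant matrix that preserves $F_3$ is scalar. This proves (18).

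Each $F_p$ and each $F_p^\perp$ has an orthonormal basis $u_1,\dots,u_h$ with $h\ge2$. It is therefore a sum of at most three isotropic spaces: the span of the vectors $u_{2i-1}+\sqrt{-1}\,u_{2i}$, the span of the vectors $u_{2i-1}-\sqrt{-1}\,u_{2i}$, and, for odd $h$, the line through $u_1+\sqrt{-1}\,u_h$.

Put $t=\lfloor\eta(k-1)/8\rfloor$, which is at least $\eta d/200$ for large $d$. Split these isotropic spaces into pieces of dimension at most $t$. The sum in (18) becomes a sum of at most $27\lceil d/t\rceil^2\le R$ spaces $\mathcal I_1\odot\mathcal I_2$. In each of them $\mathcal I_1+\mathcal I_2$ is isotropic and satisfies (17).

Assign a copy $\rho$ to each such space. Divide the players into two sides so that at least half of the pairs in $E_\rho$, and hence at least $2tk$ pairs, cross between them. At least $t$ players on the first side then have at least $t$ neighbours on the second.

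Replace $f^\rho_{j1}$ by a vector of $\mathcal I_1$ or $\mathcal I_2$ according to the side of $j$. Choose these vectors so that any $t$ from one side span the corresponding space. Their products over $E_\rho$ then span a space containing $\mathcal I_1\odot\mathcal I_2$. Together with (18), this proves (C2). □

## 6 Complexity analysis.

**Theorem 2** *Assume Gap-ETH. There are positive constants $c,C_0,d_0$ such that, for every $d\ge d_0$,*

*(a) $\omega(d,s,r)\ge cd^2$ whenever $C_0d\le s\le r\le D-2$;*

*(b) $\omega(d,s,r)\ge cd^2$ whenever $d\le s\le r\le cd^2$;*

*(c) $\omega(d,s,r)\ge cd$ whenever $d\le s\le r$.*

*Proof* For (a), take the configuration of Lemma 6 and put $C_0=R$, so that $s_0\le C_0d$. Since $d$ is fixed, the configuration is a fixed part of the reduction. Given a formula with $m$ clauses, construct the system of Section 4 and then the pair $(A,\mathrm{tol})$. By (5), the time used and the length $\ell$ of this pair are

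$$O\big(2^{C_1m/d^2}\big), \tag{19}$$

where $C_1$ depends only on $\eta$.

Disregard the failures of probability $o(1)$ in Section 4. If the formula is satisfiable, then $cp(A)\le s$ by Proposition 1 and Lemma 3. If it is far, then Propositions 1 and 2 show that, with probability at least $9/10$, no acceptable $Y$ exists.

Suppose that $\omega(d,s,r)<cd^2$. Run the corresponding algorithm on $(A,\mathrm{tol})$ three times, stopping each run after its time bound $O(\ell^{cd^2})$. Accept the formula if some output is acceptable, which can be checked exactly in polynomial time. For large $m$, this distinguishes satisfiable formulas from far ones with probability greater than $2/3$. By (19) it takes time $O(2^{\gamma m})$ when $c$ is small and $d_0$ is large. This contradicts Gap-ETH.

For (b), use Lemma 5 with $k=\lfloor d/8\rfloor$, and replace $A$ by $A\oplus I_{d-8k}$. For a satisfiable formula this matrix has rank and cp-rank $d$. Deleting the added rows from an acceptable factor gives an acceptable factor for $A$. For small $c$, the condition $r\le cd^2$ implies $r<s_0+q$, so the same argument applies.

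For (c), use the same configuration and padding with a simpler system. Spread all occurrences evenly over the pairs $\{1,l\}$, and let a symbol consist only of labels. Player 1 imposes (A1) for every clause and variable, and the other players impose nothing. The system has a solution if the formula is satisfiable. Otherwise player 1 has no admissible view. Here $N=7^{\lceil3m/(k-1)\rceil}$ suffices, so (19) holds with $d$ in place of $d^2$. Lemma 3 and Proposition 2(i) finish the proof as before. □

Theorems 1 and 2 together give (3). The same reduction bounds the cost of approximating the cp-rank.

**Corollary 1** *Assume Gap-ETH. There are positive constants $c,C_0,d_0$ such that, for every $d\ge d_0$, no bounded-error randomized algorithm running in time $O(\ell^{cd^2})$ distinguishes rational completely positive matrices of rank $d$ with*

$$cp(A)\le C_0d\qquad\text{from those with}\qquad cp(A)=\tfrac12d(d+1)-1.$$

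*Proof* Construct $A$ as in part (a) and test complete positivity by Theorem 1. By (19) the expected time is $O(2^{CC_1m/d})$, and stopping after a large constant multiple of this bound adds only a small error probability. Reject the formula if $A$ is not completely positive.

A satisfiable formula gives $cp(A)\le C_0d$. A far formula gives, with probability at least $9/10-o(1)$, a matrix with no nonnegative factorization with $D-2$ columns. If such a matrix passes the test, its cp-rank is $D-1$ by (F1). The proposed algorithm, repeated to reduce its error, would therefore contradict Gap-ETH. □

## 7 Concluding remarks

Under Gap-ETH, for matrices of large fixed rank $d$ and cp-rank at most $C_0d$, the order of the optimal exponent changes at exactly one value of $r$. That value is the Barioli–Berman bound $d(d+1)/2-1$, although these matrices have much shorter factorizations.

The lower bounds apply to methods for (1). If an orthogonal $X$ meets the stopping rule $\min_{ij}(LX)_{ij}\ge-t$ of [4], then $Y=\max\{0,LX\}$ satisfies

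$$\|A-YY^\top\|_F\le2t\sqrt{nr\operatorname{tr}A}+t^2nr.$$

Consider an implementation with $C_0d\le r\le D-2$ whose initializations and iterations take polynomial time. Under Gap-ETH, it needs $\ell^{\Omega(d^2)}$ of these steps in the worst case to solve (2), whatever its restart rule.

Our hard instances have fixed rank, growing order and a very small tolerance. They say nothing against the good performance reported in [4] on random matrices. We have also not shown that alternating minimization attains the exponent $O(d)$ above the threshold, since Algorithm 1 is a different method. It remains open whether Theorem 2(a) holds with $s=d$, and whether the Exponential Time Hypothesis can replace Gap-ETH.
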